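# A Short Proof and a Closed Form of the Efficiency Bound of Local Z-Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanamori determined the smallest asymptotic variance of local Z-estimators, a class of estimators on discrete sample spaces that contains pseudo-likelihood and composite likelihood. We prove his theorem in a few lines from one identity for conditional expectations, without decomposing the tangent space or reducing estimators to a standard form. The same identity evaluates the bound. The optimal estimator solves the conditional likelihood equation given the connected component of the observation. For a connected neighborhood system, the bound is therefore the Cramér–Rao bound.

**Keywords:** Z-estimator; efficiency bound; conditional likelihood; neighborhood system; pseudo-likelihood

## 1. Introduction

The normalization constant of a model on a large discrete set is often too expensive to compute. Pseudo-likelihood [1] and composite likelihood [2] avoid it by comparing each observation with nearby points only. Kanamori [3] placed both methods in the class of *local Z-estimators*. His main result ([3], Theorem 3) gives the efficiency bound of this class and an estimator attaining it, the *local efficient score*.

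The original proof represents an estimator by a function of the observation and a random neighborhood. It brings this function into a standard form through an orthogonal decomposition and a differentiation in the parameter, and then optimizes the free component. In this paper, we show that this preparation is unnecessary. The subspace removed in the definition of the local efficient score consists exactly of the local functions that are uncorrelated with the score, and the theorem follows directly from this description.

We also compute the local efficient score, which [3] defines only through projections. Up to an invertible matrix, it is a conditional score. This yields a second proof, in which all three theorems of [3] become cases of one elementary inequality.

Section 2 collects the definitions, and Section 3 contains the complete short proof. Section 4 derives the closed form and its consequences. We discuss earlier work in Section 5 and conclude in Section 6.

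## 2. Preliminaries

Let $\mathcal X$ be a finite or countable set, and let $p_\theta(x)>0$, $\theta\in\Theta\subset\mathbb R^d$, be a model containing the true distribution. Its score is $\boldsymbol u=\nabla\log p_\theta(x)$. Given $x$, a neighborhood $e\subset\mathcal X$ containing $x$ is drawn from a probability function $q(e|x)$ that does not depend on $\theta$.

We fix $\theta$ and omit it from the notation. Expectations are taken under $p_\theta(x)q(e|x)$. All functions are square integrable, and functions that agree almost surely are identified. For scalar or column-vector functions, we write

$$\langle \boldsymbol f,\boldsymbol g\rangle=\mathbb E[\boldsymbol f\boldsymbol g^T].$$

The relation $A\succeq B$ means that $A-B$ is non-negative definite.

### 2.1. Z-Estimators

A Z-estimator solves $\sum_{i=1}^m\boldsymbol g_\theta(x_i)=\boldsymbol 0$ for i.i.d. samples $x_i$, where the $\mathbb R^d$-valued function $\boldsymbol g_\theta$ has mean zero under $p_\theta$. Its asymptotic variance, written $\lim m\cdot\mathbb V[\widehat\theta]$ in [3], is given by the usual sandwich formula

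$$V(\boldsymbol g)=\langle D^{-1}\boldsymbol g,\,D^{-1}\boldsymbol g\rangle,\qquad D=\langle\boldsymbol g,\boldsymbol u\rangle. \tag{1}$$

As in [3], we assume the standard regularity conditions for this formula, which are recalled in the Appendix. They include the invertibility of $D$, and we call $\boldsymbol g$ *nondegenerate* when $D$ is invertible. Formula (1) applies equally to functions of $(x,e)$.

### 2.2. Local Z-Estimators

The following definitions are those of [3]. Put

$$T^L=\{f(x,e)\mid \mathbb E[f|e]=0\},\qquad \bar f=\mathbb E[f|x].$$

We call a function *local* if it equals $\bar f$ for some $f\in T^L$, and a vector local if all its entries are. Local functions form a linear space. A *local Z-estimator* is a Z-estimator whose function $\boldsymbol g$ is local.

The *efficient score* and its covariance matrix are

$$\boldsymbol u^I=\boldsymbol u-\mathbb E[\boldsymbol u|e]\in(T^L)^d,\qquad G=\langle\boldsymbol u^I,\boldsymbol u^I\rangle .$$

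Define

$$T^A=\{a\in T^L\mid\langle a,\boldsymbol u^I\rangle=0\},\qquad T^{XA}=\{\bar a\mid a\in T^A\},$$

and let $\Pi_{XA}$ be the orthogonal projection onto $T^{XA}$. The *local efficient score* and its covariance matrix are

$$\boldsymbol v=\bar{\boldsymbol u}^I-\Pi_{XA}[\boldsymbol u^I],\qquad H=\langle\boldsymbol v,\boldsymbol v\rangle .$$

In [3], $G$, $H$ and $\boldsymbol v$ are written $G^I_\theta$, $H^I_\theta$ and $\boldsymbol v^I_\theta$. The statement there presupposes that $G^{-1}$ and $\Pi_{XA}$ exist, and so do we (see also Remark 1).

The elements of $T^{XA}$ depend only on $x$, so they have the same inner products with $\bar{\boldsymbol u}^I$ as with $\boldsymbol u^I$. The definition of $\boldsymbol v$ thus says that

$$\bar{\boldsymbol u}^I-\boldsymbol v\in(T^{XA})^d,\qquad \boldsymbol v\perp T^{XA}. \tag{2}$$

## 3. The Efficiency Bound

**Theorem 1** ([3], Theorem 3)**.** *Every nondegenerate local $\boldsymbol g$ satisfies*

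$$V(\boldsymbol g)\succeq G^{-1}HG^{-1}.$$

*The local efficient score $\boldsymbol v$ is local and nondegenerate, and it attains equality.*

**Proof.** For $f\in T^L$ and any function $h$ of $x$, conditioning first on $x$ and then on $e$ gives

$$\langle\bar f,h\rangle=\langle f,h\rangle=\langle f,\,h-\mathbb E[h|e]\rangle. \tag{3}$$

In particular, $\langle\bar f,\boldsymbol u\rangle=\langle f,\boldsymbol u^I\rangle$, and so

$$T^{XA}=\{\text{local functions orthogonal to }\boldsymbol u\}. \tag{4}$$

By (2)–(4),

$$\boldsymbol v\text{ is local},\qquad\langle\boldsymbol v,\boldsymbol u\rangle=\langle\bar{\boldsymbol u}^I,\boldsymbol u\rangle=G,\qquad\text{and hence}\quad V(\boldsymbol v)=G^{-1}HG^{-1}. \tag{5}$$

Now let $D=\langle\boldsymbol g,\boldsymbol u\rangle$. The difference $\boldsymbol r=D^{-1}\boldsymbol g-G^{-1}\boldsymbol v$ is local, and $\langle\boldsymbol r,\boldsymbol u\rangle=I-I=0$. By (4) and (2), it is orthogonal to $\boldsymbol v$. Therefore

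$$V(\boldsymbol g)=\langle G^{-1}\boldsymbol v+\boldsymbol r,\;G^{-1}\boldsymbol v+\boldsymbol r\rangle=G^{-1}HG^{-1}+\langle\boldsymbol r,\boldsymbol r\rangle\succeq G^{-1}HG^{-1}.\qquad\square$$

The proof also settles the case of equality. It occurs exactly when $\boldsymbol r=\boldsymbol 0$, that is, when $\boldsymbol g$ is an invertible matrix times $\boldsymbol v$.

## 4. Neighborhood Systems and Conditional Likelihood

Theorem 1 used (3) with $h=\boldsymbol u$. Taking $h=\boldsymbol v$ determines $\boldsymbol v$ explicitly.

### 4.1. Closed Form of the Local Efficient Score

Join two points $x,y\in\mathcal X$ if $q(e|x)q(e|y)>0$ for some $e$, and let $c=c(x)$ be the connected component of $x$ in the resulting graph. All points that can generate a given $e$ lie in one component, so $c$ is also a function of $e$. Hence

$$\mathbb E[\bar f|c]=\mathbb E[f|c]=0\qquad\text{for all } f\in T^L. \tag{6}$$

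Conversely, a function of $x$ that is also a function of $e$ takes equal values at joined points, so it is a function of $c$. In other words, $c$ is the common part of $x$ and $e$ in the sense of Gács and Körner [4].

The score and the Fisher information of the conditional model $p_\theta(x|c)$ are

$$\boldsymbol w=\boldsymbol u-\mathbb E[\boldsymbol u|c]=\nabla\log\frac{p_\theta(x)}{\sum_{y\in c(x)}p_\theta(y)},\qquad J=\langle\boldsymbol w,\boldsymbol w\rangle=\langle\boldsymbol w,\boldsymbol u\rangle .$$

**Theorem 2.** *The matrix $J$ is invertible, and*

$$\boldsymbol v=GJ^{-1}\boldsymbol w,\qquad G^{-1}HG^{-1}=J^{-1}.$$

**Proof.** The entries of $\boldsymbol v-\mathbb E[\boldsymbol v|e]$ lie in $T^L$. They are orthogonal to every $a\in T^A$, because (3) and (2) give

$$\langle a,\,\boldsymbol v-\mathbb E[\boldsymbol v|e]\rangle=\langle\bar a,\boldsymbol v\rangle=0 .$$

By the definition of $T^A$, they are linear combinations of the entries of $\boldsymbol u^I$. Thus, for a constant matrix $M$,

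$$\boldsymbol v-\mathbb E[\boldsymbol v|e]=M(\boldsymbol u-\mathbb E[\boldsymbol u|e]).$$

This says that $\boldsymbol k=\boldsymbol v-M\boldsymbol u$, a function of $x$, equals $\mathbb E[\boldsymbol k|e]$. So $\boldsymbol k$ is a function of $c$. Since $\mathbb E[\boldsymbol v|c]=\boldsymbol 0$ by (5) and (6),

$$\boldsymbol 0=\boldsymbol k-\mathbb E[\boldsymbol k|c]=\boldsymbol v-M\boldsymbol w .$$

Finally, (5) gives $G=\langle\boldsymbol v,\boldsymbol u\rangle=MJ$. Hence $J$ is invertible, $M=GJ^{-1}$, and $H=MJM^T=GJ^{-1}G$. $\square$

Applied at each $\theta$, Theorem 2 shows that $\sum_i\boldsymbol v_\theta(x_i)=\boldsymbol 0$ has the same roots as the conditional likelihood equation. It also shows that the bound depends on $q$ only through the connected components.

**Example 1** (Composite likelihood and pseudo-likelihood)**.** Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$. For index sets $B_1,\dots,B_L$, suppose that the neighborhoods of $x$ are the sets $\{y\mid y_{B_\ell}=x_{B_\ell}\}$, each drawn with positive probability. Put $B=\bigcap_\ell B_\ell$.

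Joined points agree on $B$. Any coordinate outside $B$ lies outside some $B_\ell$, so it can be changed on its own in one step. The components are therefore the level sets of $x_B$, and $\boldsymbol w=\nabla\log p_\theta(x|x_B)$.

For the neighborhoods of the pseudo-likelihood, $B_\ell=\{1,\dots,n\}\setminus\{\ell\}$ for $\ell=1,\dots,n$, and $B$ is empty. The optimal local Z-estimator then solves the ordinary likelihood equation. The pseudo-likelihood itself uses $\bar{\boldsymbol u}^I$ rather than $\boldsymbol v$, and it need not attain the bound.

### 4.2. A Second Proof by Conditioning

The next lemma is the conditional form of Godambe's information inequality [5,6]. We include its proof.

**Lemma 1.** *For a random variable $s$ jointly distributed with $(x,e)$, put $\boldsymbol u^s=\boldsymbol u-\mathbb E[\boldsymbol u|s]$ and $J_s=\langle\boldsymbol u^s,\boldsymbol u^s\rangle$. If $\boldsymbol g$ is nondegenerate and $\mathbb E[\boldsymbol g|s]=\boldsymbol 0$, then $J_s$ is invertible and*

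$$V(\boldsymbol g)\succeq J_s^{-1}=V(\boldsymbol u^s).$$

**Proof.** The matrix $D=\langle\boldsymbol g,\boldsymbol u\rangle=\langle\boldsymbol g,\boldsymbol u^s\rangle$ is invertible. So the entries of $\boldsymbol u^s$ are linearly independent, and $J_s$ is invertible. For $\boldsymbol r=D^{-1}\boldsymbol g-J_s^{-1}\boldsymbol u^s$, expansion gives $\langle\boldsymbol r,\boldsymbol r\rangle=V(\boldsymbol g)-J_s^{-1}$. When $\boldsymbol g=\boldsymbol u^s$, we have $D=J_s$ and $\boldsymbol r=\boldsymbol 0$. $\square$

The three theorems of [3] correspond to three choices of $s$.

- **Local Z-estimators ($s=c$).** By (6), every nondegenerate local $\boldsymbol g$ satisfies $V(\boldsymbol g)\succeq J^{-1}$. Together with (5) and Theorem 2, this proves Theorem 1 again.

- **Stochastic local Z-estimators ($s=e$).** Every nondegenerate $\boldsymbol f\in(T^L)^d$ satisfies $V(\boldsymbol f)\succeq G^{-1}=V(\boldsymbol u^I)$. This is Theorem 1 of [3].

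- **Monotonicity ($s=e'$).** Let $e'$ be a second random neighborhood with $\mathbb E[\mathbb E[\boldsymbol u|e]|e']=\mathbb E[\boldsymbol u|e']$, and put $G'=J_{e'}$. The assumption says that $\mathbb E[\boldsymbol u^I|e']=\boldsymbol 0$, so $G^{-1}=V(\boldsymbol u^I)\succeq(G')^{-1}$. This is Theorem 2 of [3].

**Remark 1.** The projection $\Pi_{XA}$ always exists when $\mathcal X$ is finite. If $\mathcal X$ is infinite and $T^{XA}$ is not closed, one can extend the definition of $\boldsymbol v$ by projecting onto the closure. Then $\boldsymbol v$ is a limit of local functions, and the relations $\langle\boldsymbol v,\boldsymbol u\rangle=G$ and $\mathbb E[\boldsymbol v|c]=\boldsymbol 0$ persist by continuity. Theorem 2 and the inequality $V(\boldsymbol g)\succeq J^{-1}=V(\boldsymbol v)$ follow as above.

## 5. Relation to Existing Works

### 5.1. The Original Proof

The only earlier proof of Theorem 1 that we know is the one in [3]. It has four stages:

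1. The tangent space is split into three orthogonal subspaces (Section 4.1 there).
2. Following Amari and Kawanabe [7], a function in $(T^L)^d$ is written as $B_\theta\boldsymbol u^I_\theta+\boldsymbol a_\theta$. This expression is differentiated in $\theta$ to show that $B_\theta$ is invertible, which gives the standard form $\boldsymbol u^I_\theta+\boldsymbol a_\theta$ (Section 4.2).
3. The matrix $D$ is calculated for estimators in standard form (Section 5.2).
4. The Pythagorean theorem identifies the best $\boldsymbol a_\theta$.

Our Section 3 keeps the Pythagorean step and replaces the first three stages by the one-line identity (3). That $T^{XA}$ is orthogonal to the score is observed in [3] after the theorem. The reverse inclusion in (4) is what makes the standard form unnecessary. The Pythagorean step itself is classical. It underlies the optimality criterion for estimating functions of Godambe and Heyde [8] and the covariance criterion for unbiased estimators of Lehmann and Scheffé [9].

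The proof in Section 4 is longer than that in Section 3, but it uses a different method and gives the value of the bound.

### 5.2. Connectedness and Full Efficiency

We have not seen Theorem 2 stated elsewhere, although related facts are known. Kanamori and Takenouchi [10] used connectedness of a neighborhood graph to prove that local scoring rules are strictly proper. Their Theorem 6 contains the connectedness criterion of Example 1 for binary variables.

Baddeley [11] built estimating equations from Markov generators and obtained both pseudo-likelihood and maximum likelihood as special cases. For univariate continuous models, Ebner et al. [12] reached full efficiency by solving a Stein equation whose right-hand side is the score. Nagai and Yano [13] used solutions of such an equation to characterize when a given scoring-rule estimator is efficient. Theorem 2 identifies the optimum over the whole class of [3], allows several components, and does not require solving a Stein equation.

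## 6. Conclusions

The efficiency bound of local Z-estimators follows from the identity (3) and one orthogonality relation. It equals the inverse Fisher information of the model conditioned on the connected component of the observation.

This bears on the problem, raised in [3], of computing the optimal estimator. For a connected neighborhood system, that problem is the same as solving the likelihood equation. An efficiency bound that reflects the cost of local computation must therefore concern a smaller class, for example one that restricts how $f_\theta(x,e)$ may depend on the model outside $e$. Finding such bounds is a natural next step.

## Appendix. The Sandwich Formula

We use the following standard result ([14], Theorem 5.41). Let $\boldsymbol g_\theta$ be twice continuously differentiable in $\theta$ on an open set, with second derivatives dominated by a fixed integrable function near the true parameter. At the true parameter, suppose that $\boldsymbol g$ is square integrable with mean zero, and that the expected Jacobian $A=\mathbb E[\nabla\boldsymbol g]$ exists and is invertible. Then, for any consistent sequence of roots $\widehat\theta$, the vector $\sqrt m(\widehat\theta-\theta)$ converges in law to the centered normal distribution with variance $A^{-1}\langle\boldsymbol g,\boldsymbol g\rangle(A^{-1})^T$.

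As in [3], sums over the sample space are assumed to be differentiable term by term, which is automatic for finite $\mathcal X$. Differentiating $\mathbb E_\theta[\boldsymbol g_\theta]=\boldsymbol 0$ then gives $A=-\langle\boldsymbol g,\boldsymbol u\rangle$, and (1) follows.
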